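\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dx}{\,d\mathbf{x}}


\begin{document}

\title{A short proof of the differentiability theorem for minimal compliance
in a fixed domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Murea and Tiba replace compliance minimization in linear elasticity by a control
problem in a fixed domain, where the control acts through a smoothed Heaviside
function. Their main result is the differentiability of the state and of the
cost, with an explicit gradient. We derive it from a single energy estimate,
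obtained by inserting the expected derivative into the perturbed equation. The
proof needs no weak compactness, no preliminary continuity of the state, no
Taylor expansion and no implicit function theorem. The same subtraction gives
strong convergence of the states as the smoothing vanishes. The argument also
covers the nonsmooth truncation used in computations.

\textbf{Keywords: minimal compliance; fixed domain method; sensitivity analysis}
\end{abstract}

\section{The minimal compliance problem}

Let an elastic body occupy a bounded, connected Lipschitz domain
$\Omega\subset\mathbb{R}^2$. It is clamped along $\Gamma_D$, loaded along
$\Gamma_N$ and free on the rest of its boundary. The sets $\Gamma_D$ and
$\Gamma_N$ are disjoint, relatively open in $\partial\Omega$ and of positive
length. With Lam\'e constants $\lambda^S,\mu^S>0$, the strain and the stress of a
displacement $\bu$ are
$$
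\be(\bu)=\tfrac12\left(\nabla\bu+(\nabla\bu)^T\right),\qquad
\sigma(\bu)=\lambda^S(\nabla\cdot\bu)\mathbf{I}+2\mu^S\be(\bu).
$$
Writing $A:B=\sum_{i,j}a_{ij}b_{ij}$, we have
\begin{equation}\label{sym}
\sigma(\bu):\nabla\bv
=\lambda^S(\nabla\cdot\bu)(\nabla\cdot\bv)+2\mu^S\be(\bu):\be(\bv),
\end{equation}
which is symmetric in $\bu,\bv$ and nonnegative for $\bu=\bv$.

Put $V=\{\bv\in (H^1(\Omega))^2;\ \bv=0\hbox{ on }\Gamma_D\}$. Under square
integrable loads $\bff$ and $\bh$, the equilibrium displacement $\by\in V$ is
determined by
\begin{equation}\label{weak}
\int_\Omega\sigma(\by):\nabla\bv\dx
=\int_\Omega\bff\cdot\bv\dx+\int_{\Gamma_N}\bh\cdot\bv\,ds,
\quad\forall\bv\in V.
\end{equation}
The compliance is the common value of the two sides at $\bv=\by$. Given $\ell>0$,
$\Gamma_D$ and $\Gamma_N$, one seeks the domain for which the compliance plus
$\ell\, meas(\Omega)$ is least; see \cite{BS}, \cite{AJT} for background.

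The $L^2$ and $H^1$ norms over a set $O$ are written $\|\cdot\|_{0,O}$ and
$\|\cdot\|_{1,O}$. Besides the Lax-Milgram theorem and the usual trace and
extension theorems in $H^1$, we quote only Korn's inequality
\cite[Chapter I]{OSY}: if $O$ is a bounded, connected Lipschitz domain and
$\Gamma_D$ is a nonempty, relatively open part of $\partial O$, then
\begin{equation}\label{korn}
\|\bv\|_{1,O}\leq C\|\be(\bv)\|_{0,O}
\quad\hbox{for all }\bv\in (H^1(O))^2\hbox{ vanishing on }\Gamma_D.
\end{equation}

Murea and Tiba \cite{MT} approximate this design problem by a control problem in
a fixed domain. Their main result \cite[Propositions 2.3--2.5]{MT} gives the
derivatives of the state and of the cost with respect to the control. It is proved
in full in Propositions \ref{prop:state} and \ref{prop:cost} below. The statements
are theirs and the tools are classical. Our contribution is a shorter argument,
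which also asks less of the regularization.

\section{The problem in fixed domain and its gradient}

Let $D\supset\Omega$ be a bounded, connected Lipschitz domain whose boundary
contains $\Gamma_D$ and $\Gamma_N$ as relatively open subsets. Let
$\bff\in (L^2(D))^2$, $\bh\in (L^2(\Gamma_N))^2$ and
$$
W=\{\bv\in (H^1(D))^2;\ \bv=0\hbox{ on }\Gamma_D\}.
$$
A control $g\in\mathcal{C}(\overline D)$ describes the shape
$\Omega_g=int\{\mathbf{x}\in D;\ g(\mathbf{x})\geq0\}$. The controls of \cite{MT}
range over a cone $X(D)\subset\mathcal{C}(\overline D)$. We allow all of
$\mathcal{C}(\overline D)$, so every choice of $X(D)$ is covered.

For $\epsilon>0$, the smoothed Heaviside function is
$$
H^\epsilon(r)=1-\tfrac12e^{-r/\epsilon}\ \hbox{ if } r\geq0,\qquad
H^\epsilon(r)=\tfrac12e^{r/\epsilon}\ \hbox{ if } r<0.
$$
It takes values in $(0,1)$ and is differentiable, with
$0<(H^\epsilon)'(r)=\frac1{2\epsilon}e^{-|r|/\epsilon}\leq\frac1{2\epsilon}$.

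To a weight $\theta\in L^\infty(D)$ we attach the bounded symmetric form
$$
a_\theta(\bu,\bv)=\int_D\theta\,\sigma(\bu):\nabla\bv\dx,
$$
which is linear in $\theta$, and the equation
\begin{equation}\label{state}
\by\in W,\qquad
a_\theta(\by,\bv)=\int_D\theta\,\bff\cdot\bv\dx+\int_{\Gamma_N}\bh\cdot\bv\,ds,
\quad\forall\bv\in W.
\end{equation}
The state $\by^\epsilon(g)$ is its solution for $\theta=H^\epsilon(g)$, and the
cost is
\begin{equation}\label{cost}
J(g)=\int_DH^\epsilon(g)\left(\bff\cdot\by^\epsilon(g)+\ell\right)d\mathbf{x}
+\int_{\Gamma_N}\bh\cdot\by^\epsilon(g)\,ds.
\end{equation}

Such states are usually differentiated in one of three ways. In \cite{MT}, the
difference quotients are bounded, a weak limit is extracted and identified, and a
further estimate makes the convergence strong. For phase field models, Fr\'echet
differentiability was obtained earlier in \cite{BGFS}. The customary direct proof
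in that setting establishes Lipschitz continuity of the state and then uses it to
bound a Taylor remainder, see for instance \cite[Section 4]{GLNS}. The third way
is to check that the equation defines a $\mathcal{C}^1$ map between Banach spaces
and to invoke the implicit function theorem, as \cite[Lemma 3.1]{ZLZ} does for a
level set model of flow. The cost alone can also be treated as a maximum, in the
manner of \cite{Danskin}.

Our argument is the variational form of the resolvent identity, arranged according
to the principle that stability and consistency imply convergence, as in Strang's
first lemma \cite[Section 4.1]{Ciarlet}. Passing to the limit in difference
quotients by dominated convergence is familiar from nonsmooth optimal control, see
\cite{CCMW}, \cite{CNR}. We begin with stability.

\begin{proposition}\label{prop:stab}
There is $\kappa>0$, depending only on $D$, $\Gamma_D$ and $\mu^S$, with the
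following property. If $\theta\in L^\infty(D)$, $\theta\geq m>0$ and $F\in W'$,
then exactly one $\bu\in W$ satisfies $a_\theta(\bu,\bv)=F(\bv)$ for all
$\bv\in W$, and
\begin{equation}\label{stab}
\kappa\, m\,\|\bu\|_{1,D}\leq\|F\|_{W'}.
\end{equation}
In particular, $\by^\epsilon(g)$ is well defined for each
$g\in\mathcal{C}(\overline D)$.
\end{proposition}

\noindent\textbf{Proof.}
By (\ref{sym}) and (\ref{korn}),
\begin{equation}\label{coer}
a_\theta(\bv,\bv)\geq2\mu^Sm\|\be(\bv)\|_{0,D}^2\geq\kappa\,m\|\bv\|_{1,D}^2,
\quad\forall\bv\in W.
\end{equation}
The Lax-Milgram theorem provides $\bu$, and $\bv=\bu$ gives (\ref{stab}). For the
last assertion, $H^\epsilon(g)\geq H^\epsilon(-\|g\|_\infty)>0$.
\quad$\Box$

\medskip

If $\by$ and $\widetilde\by$ solve (\ref{state}) with any two weights $\theta$ and
$\widetilde\theta$, subtracting the equations gives
\begin{equation}\label{diff}
a_{\widetilde\theta}(\widetilde\by-\by,\bv)
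=\int_D(\widetilde\theta-\theta)\left[\bff\cdot\bv-\sigma(\by):\nabla\bv\right]
d\mathbf{x},\quad\forall\bv\in W.
\end{equation}
The field $\widetilde\by$ does not appear on the right.

As a first use of (\ref{diff}), we relate (\ref{state}) to (\ref{weak}). This
result plays no part in the proof of differentiability. As in \cite{MT}, we also
consider the step function $H_\epsilon$, equal to $1$ for $r\geq0$ and to
$\epsilon$ for $r<0$.

\begin{proposition}\label{prop:approx}
Let $\Omega=\Omega_g$ be as in Section 1, with characteristic function $\chi$, and
let $\by$ solve (\ref{weak}). Let $\by^\epsilon$ solve (\ref{state}) with the
weight $\theta^\epsilon$, where either

i) $\theta^\epsilon=H^\epsilon(g)$ and $\bff=0$ in $D\setminus\Omega$, or

ii) $\theta^\epsilon=H_\epsilon(g)$.

\noindent
Assume that $\theta^\epsilon\to\chi$ almost everywhere as $\epsilon\to0$, which is
the case when $\{g=0\}$ has zero area. Then $\by^\epsilon|_\Omega\to\by$ strongly
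in $(H^1(\Omega))^2$.
\end{proposition}

\noindent\textbf{Proof.}
Extend $\by$ to an $H^1$ field on $\mathbb{R}^2$. Traces from $\Omega$ and from
$D$ agree on $\Gamma_D\cup\Gamma_N$, so this field belongs to $W$ and solves
(\ref{state}) with the weight $\chi$. For $\epsilon<1$, put
$\bu=\by^\epsilon-\by$, $N=a_{\theta^\epsilon}(\bu,\bu)^{1/2}$ and
$\delta=|\theta^\epsilon-\chi|\leq1$. By (\ref{diff}),
$$
N^2=\int_D(\theta^\epsilon-\chi)\,\bff\cdot\bu\dx
-a_{\theta^\epsilon-\chi}(\by,\bu).
$$
Since $\theta^\epsilon\geq1/2$ in $\Omega$, we have $\delta\leq\theta^\epsilon$ in
$D$ and, by (\ref{korn}), $\|\bu\|_{1,\Omega}\leq CN$ with $C$ independent of
$\epsilon$. The Cauchy-Schwarz inequality for (\ref{sym}) bounds the last term by
$a_\delta(\by,\by)^{1/2}N$. In case i), the integral is at most
$C\|\delta\bff\|_{0,\Omega}N$. In case ii),
$\delta\leq\epsilon\leq\theta^\epsilon$ almost everywhere, so by (\ref{coer}) it is
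at most $(\epsilon/\kappa)^{1/2}\|\bff\|_{0,D}N$. In each bound the factor of $N$
tends to zero, by dominated convergence. Hence $N\to0$ and
$\|\bu\|_{1,\Omega}\to0$.
\quad$\Box$

\begin{remark}
In \cite[Proposition 2.2]{MT} the convergence is weak and along a subsequence. The
condition $\theta^\epsilon\to\chi$ is tacit there, and Example 2 shows that it
cannot be omitted. For strong convergence with soft elastic inclusions, see also
\cite{AKKL}.
\end{remark}

We come to the main result. From now on $\epsilon$ is fixed.

\begin{proposition}\label{prop:state}
The map $g\mapsto\by^\epsilon(g)$ is G\^ateaux differentiable from
$\mathcal{C}(\overline D)$ to $W$. Given $g,w\in\mathcal{C}(\overline D)$, write
$\theta=H^\epsilon(g)$, $q=(H^\epsilon)'(g)\,w$ and $\by=\by^\epsilon(g)$. The
derivative at $g$ along $w$ is the only $\bz\in W$ such that
\begin{equation}\label{lin}
a_\theta(\bz,\bv)=\int_Dq\left[\bff\cdot\bv-\sigma(\by):\nabla\bv\right]
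d\mathbf{x},\quad\forall\bv\in W.
\end{equation}
\end{proposition}

\noindent\textbf{Proof.}
By Proposition \ref{prop:stab}, equation (\ref{lin}) has a unique solution, and
$w\mapsto\bz$ is linear and bounded. For $0<|\lambda|\leq1$, set
$$
\theta_\lambda=H^\epsilon(g+\lambda w),\qquad
q_\lambda=\frac{\theta_\lambda-\theta}{\lambda},\qquad
\bz_\lambda=\frac{\by^\epsilon(g+\lambda w)-\by}{\lambda}.
$$
With $m=H^\epsilon(-\|g\|_\infty-\|w\|_\infty)$ and $M=\|w\|_\infty/(2\epsilon)$,
we have
\begin{equation}\label{three}
\theta_\lambda\geq m>0,\qquad |q_\lambda|\leq M,\qquad
q_\lambda\to q\ \hbox{ pointwise as }\lambda\to0.
\end{equation}
We insert both $\bz_\lambda$ and $\bz$ into the perturbed form. By (\ref{diff}) for
the first, and by (\ref{lin}) and $\theta_\lambda=\theta+\lambda q_\lambda$ for
the second,
\begin{align*}
a_{\theta_\lambda}(\bz_\lambda,\bv)
&=\int_Dq_\lambda\left[\bff\cdot\bv-\sigma(\by):\nabla\bv\right]d\mathbf{x},\\
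a_{\theta_\lambda}(\bz,\bv)
&=\int_Dq\left[\bff\cdot\bv-\sigma(\by):\nabla\bv\right]d\mathbf{x}
+\lambda\int_Dq_\lambda\,\sigma(\bz):\nabla\bv\dx.
\end{align*}
Applying (\ref{stab}) to the difference, we get
\begin{equation}\label{key}
\kappa\,m\|\bz_\lambda-\bz\|_{1,D}
\leq\|(q_\lambda-q)\bff\|_{0,D}+\|(q_\lambda-q)\sigma(\by)\|_{0,D}
+|\lambda|M\|\sigma(\bz)\|_{0,D}.
\end{equation}
Here $\bff$, $\sigma(\by)$ and $\sigma(\bz)$ are square integrable and independent
of $\lambda$. By (\ref{three}) and dominated convergence, the right-hand side tends
to zero.
\quad$\Box$

\begin{proposition}\label{prop:cost}
The cost (\ref{cost}) is G\^ateaux differentiable on $\mathcal{C}(\overline D)$. In
the notation of Proposition \ref{prop:state},
\begin{align}
J'(g)w&=\int_D\theta\,\bff\cdot\bz\dx+\int_{\Gamma_N}\bh\cdot\bz\,ds
+\int_Dq\,(\bff\cdot\by+\ell)\dx\label{dj1}\\
&=\int_D(H^\epsilon)'(g)\,w\left[2\bff\cdot\by+\ell-\sigma(\by):\nabla\by\right]
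d\mathbf{x}.\label{dj2}
\end{align}
\end{proposition}

\noindent\textbf{Proof.}
Substituting $\theta+\lambda q_\lambda$ and $\by+\lambda\bz_\lambda$ in
(\ref{cost}) gives
\begin{align}
\frac{J(g+\lambda w)-J(g)}{\lambda}
&=\int_D\theta\,\bff\cdot\bz_\lambda\dx+\int_{\Gamma_N}\bh\cdot\bz_\lambda\,ds
\nonumber\\
&\quad+\int_Dq_\lambda(\bff\cdot\by+\ell)\dx
+\lambda\int_Dq_\lambda\,\bff\cdot\bz_\lambda\dx.\label{quot}
\end{align}
By (\ref{three}) and the convergence $\bz_\lambda\to\bz$ in $W$, the limit is
(\ref{dj1}), which is linear and bounded in $w$. By (\ref{state}), symmetry and
(\ref{lin}), the first two terms of (\ref{dj1}) add up to
$$
a_\theta(\by,\bz)=a_\theta(\bz,\by)
=\int_Dq\left[\bff\cdot\by-\sigma(\by):\nabla\by\right]d\mathbf{x},
$$
and (\ref{dj2}) follows.
\quad$\Box$

\begin{remark}\label{rem:why}
The saving comes from writing the error equation with $a_{\theta_\lambda}$. If it
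is written with $a_\theta$, as in \cite[(2.22)]{MT}, the unknown $\bz_\lambda$
stays on the right and has to be estimated beforehand. In (\ref{key}) the weights
multiply fixed functions, so pointwise convergence is enough. Of the properties of
$H^\epsilon$, the two limits use only (\ref{three}). In particular, we never
differentiate $g\mapsto H^\epsilon(g)$ in the uniform norm, a step common to the
three methods recalled above.
\end{remark}

\begin{remark}
Estimate (\ref{key}) also gives Fr\'echet differentiability. The function
$H^\epsilon$ is treated as $\mathcal{C}^2$ in \cite{MT}, although its second
derivative jumps at $0$. However, $(H^\epsilon)'$ is Lipschitz with constant
$1/(2\epsilon^2)$, so $|q_1-q|\leq w^2/(4\epsilon^2)$. Take $\lambda=1$ and
$\|w\|_\infty\leq1$. Then $m\geq H^\epsilon(-\|g\|_\infty-1)$, while $M$ and
$\|\bz\|_{1,D}$ are $O(\|w\|_\infty)$. Thus (\ref{key}) and (\ref{quot}) yield
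$$
\|\by^\epsilon(g+w)-\by-\bz\|_{1,D}+|J(g+w)-J(g)-J'(g)w|\leq C\|w\|_\infty^2,
$$
with $C$ independent of $w$.
\end{remark}

\begin{remark}
The descent directions of \cite[Proposition 2.6]{MT} follow from (\ref{dj2}) by the
sign check made there. Let $d\in L^1(D)$ be the bracket in (\ref{dj2}), and let
$w\in\mathcal{C}(\overline D)$, $w\not\equiv0$. If $w=-H^\epsilon(g)R(d)$, where
$R(r)$ has the sign of $r$ (for instance $R(r)=r$), then $wd<0$ wherever $w\neq0$,
so $J'(g)w<0$. If $w\in H^1(D)$ and, for some $\gamma>0$,
$$
\int_D(\gamma\nabla w\cdot\nabla v+wv)\dx=-\int_D(H^\epsilon)'(g)\,d\,v\dx
$$
for all bounded $v\in H^1(D)$, then $v=w$ gives $J'(g)w<0$ again.
\end{remark}

\section{Examples}

The first example shows that the proof survives when the smoothness needed by the
implicit function argument is lost. The second concerns the hypothesis of
Proposition \ref{prop:approx}.

\bigskip

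\textbf{Example 1. Truncated regularization}

For small $\epsilon$, the computations in \cite[Section 3]{MT} use the weight
$\widehat H^\epsilon=\max(\eta,H^\epsilon)$ with $\eta=10^{-4}$. This function has
a corner at $r_0=\epsilon\ln(2\eta)$. Let it replace $H^\epsilon$ in the state
equation and in the cost. As $\lambda\downarrow0$, the properties (\ref{three})
hold with $m=\eta$, the same $M$ and
$$
q=\left\{
\begin{array}{ll}
(H^\epsilon)'(g)\,w, & \hbox{where } g>r_0,\\
(H^\epsilon)'(r_0)\max(w,0), & \hbox{where } g=r_0,\\
0, & \hbox{where } g<r_0.
\end{array}\right.
$$
By Remark \ref{rem:why}, the state and the cost have one-sided derivatives in every
direction. They are given by (\ref{lin}) and by $J'(g;w)=\int_Dq\,d\dx$. If
$\{g=r_0\}$ has zero area, they are linear and bounded in $w$, hence G\^ateaux
derivatives.

On the other hand, let $g$ take values on both sides of $r_0$ and let $w=1$. Then
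$q$ is zero on $\{g<r_0\}$ and bounded away from zero elsewhere, so it is
discontinuous on the connected set $D$. The continuous functions $q_\lambda$
therefore do not converge uniformly, and $g\mapsto\widehat H^\epsilon(g)$ is not
differentiable at $g$ as a map into $L^\infty(D)$.

\bigskip

\textbf{Example 2. A zero level set of positive area}

Take $\Omega\subset D$ as in Section 1, $\bff=0$, $\bh\neq0$ and
$g(\mathbf{x})=-dist(\mathbf{x},\overline\Omega)$. Then $\Omega_g=\Omega$ and $g$
vanishes on $\Gamma_D\cup\Gamma_N$, but $H^\epsilon(g)=1/2$ throughout $\Omega$.
The state $\by^\epsilon(g)$ solves (\ref{state}) with the traction $2\bh$ and the
weight $2H^\epsilon(g)=e^{g/\epsilon}$. This weight lies in $(0,1]$, equals $1$ in
$\Omega$ and tends to $\chi$ almost everywhere. The proof of Proposition
\ref{prop:approx} applies to it and gives $\by^\epsilon(g)|_\Omega\to2\by$ as
$\epsilon\to0$, where $\by$ solves (\ref{weak}). The limit thus carries twice the
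prescribed traction. Propositions \ref{prop:state} and \ref{prop:cost} place no
condition on the level sets of $g$ and remain valid here.

\end{document}
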